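# A Direct Proof of Identifiability for Structured Additive Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Additive index models describe a response as a sum of univariate transfer functions applied to linear combinations of the inputs. Their parameters can be interpreted only if the regression function determines them. Fawzi et al. (2016) showed that this is the case when the weights are convex combinations with disjoint supports and at most one transfer function is linear. Their proof combines an induction, a change of basis, a separate analysis of quadratic functions and a theorem of Khatri and Rao. In this paper, we prove the same result by evaluating the model on a few lines and planes. The key observation is that, when the supports are disjoint, varying two inputs from one support isolates one transfer function. The only auxiliary fact needed is that a continuous additive function is linear. The argument also describes exactly what remains identifiable when several transfer functions are linear.

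**Index Terms**—Additive index models, identifiability, projection pursuit regression, ridge functions, Cauchy's functional equation.

## 1 INTRODUCTION

Regression models with many inputs are often used to explain a phenomenon as well as to predict it. A practitioner inspects the fitted parameters to learn which inputs act together and how they influence the response. Such conclusions are meaningful only for an *identifiable* model, in which different parameters give different regression functions.

*Additive index models*, which underlie projection pursuit regression (Friedman and Stuetzle, 1981), have regression functions of the form $\mu+\sum_{j=1}^r f_j(\mathbf v_j^T\mathbf x)$. Their identifiability has been examined by several authors. Lin and Kulasekera (2007) treat single-index models under a continuity assumption alone, and extend the discussion to several indices. Yuan (2011) obtains identifiability, under suitable normalizations, for linearly independent weight vectors and at most one quadratic transfer function. Chen and Samworth (2014) adapt these conditions to shape-constrained estimation. Quadratic functions are a real obstacle in this generality, since $x_1^2+x_2^2$ is invariant under rotations.

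The closest prior work is that of Fawzi et al. (2016), who introduce *Structured Dimensionality Reduction for Additive Models* (SDRAM). In this model, the weight vectors are non-negative, sum to one and have disjoint supports, which are not known in advance. Their Theorem 2.2 states that SDRAM is identifiable if at most one transfer function is linear, with no restriction on quadratic ones. Their proof, the only one we are aware of, follows Yuan's approach. It reduces the problem to quadratic functions by induction and a result of Khatri and Rao (1968), and then compares monomials.

In this paper, we show that neither the reduction nor the quadratic case is needed. If two inputs share a support in one representation and are separated in another, then varying these two inputs yields Cauchy's equation and produces two linear transfer functions. The supports must therefore agree, and one more substitution recovers the weights and the functions. Sec. 2 states the model and the results. Sec. 3 compares the argument with earlier ones and credits its ingredients, and Sec. 4 concludes. Complete proofs are given in the appendices.

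## 2 MODEL FORMULATION

### 2.1 PRELIMINARIES

Vectors are written in **boldface**, and $[r]$ stands for $\{1,\dots,r\}$. The standard basis of $\mathbb R^p$ is $\mathbf e_1,\dots,\mathbf e_p$, and $\mathbf 1$ is the all-ones vector. The $a$-th entry of $\mathbf v_j$ is $v_{ja}$, and $\operatorname{supp}(\mathbf v_j)=\{a: v_{ja}\neq 0\}$. A function $f:\mathbb R\to\mathbb R$ is *linear* if $f(t)=tf(1)$ for all $t$.

### 2.2 STRUCTURED ADDITIVE INDEX MODELS

A *representation* of a function $g:\mathbb R^p\to\mathbb R$ in SDRAM is an expression

$$g(\mathbf x)=\mu+\sum_{j=1}^r f_j(\mathbf v_j^T\mathbf x). \tag{1}$$

Here $\mu\in\mathbb R$, and each transfer function $f_j:\mathbb R\to\mathbb R$ is continuous, vanishes at $0$ and is not identically zero. The weight vectors $\mathbf v_j\in\mathbb R^p$ obey three constraints.

**(C1) Groups.** Each $\operatorname{supp}(\mathbf v_j)$ lies in one member of a prescribed family of disjoint subsets of $[p]$.

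**(C2) Convex combinations.** Each $\mathbf v_j$ is non-negative and satisfies $\mathbf v_j^T\mathbf 1=1$.

**(C3) Disjoint supports.** The sets $\operatorname{supp}(\mathbf v_1),\dots,\operatorname{supp}(\mathbf v_r)$ are pairwise disjoint.

### 2.3 MODEL IDENTIFIABILITY

Reordering the terms of Eq. (1) does not change $g$, so uniqueness is understood in the following sense.

**Definition 2.1** (Equivalence). *Two representations, with parameters $\mu,\{(f_j,\mathbf v_j)\}_{j\in[r]}$ and $\nu,\{(h_k,\mathbf w_k)\}_{k\in[s]}$, are equivalent if*

1) *$\mu=\nu$,*
2) *$r=s$,*
3) *some permutation $\pi$ of $[r]$ satisfies $f_j=h_{\pi(j)}$ and $\mathbf v_j=\mathbf w_{\pi(j)}$ for every $j$.*

We can now state the identifiability theorem.

**Theorem 2.2** (Fawzi et al., 2016). *Suppose that two representations satisfy*

$$\forall\mathbf x\in\mathbb R^p,\quad \mu+\sum_{j=1}^r f_j(\mathbf v_j^T\mathbf x)=\nu+\sum_{k=1}^s h_k(\mathbf w_k^T\mathbf x). \tag{2}$$

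*If at most one $f_j$ and at most one $h_k$ is linear, then the representations are equivalent.*

These are the hypotheses set out in Appendix A.2 of Fawzi et al. (2016), where zero transfer functions are excluded and the condition on linear functions is imposed on both sides. Our proof first matches the supports, and then matches the terms that share a support. It is given in Appendix A, along with examples showing that both conventions are needed.

The same two steps describe all the ambiguity that remains when the condition on linear functions is removed.

**Proposition 2.3.** *Two representations, with any number of linear transfer functions, satisfy Eq. (2) if and only if they have the same intercept, the same pairs (transfer function, weight vector) among their nonlinear terms, and the same sum of linear terms.*

The proof is in Appendix B.

## 3 COMPARISON WITH EARLIER PROOFS

**Removed steps.** Table 1 lists the components of the original proof next to those of ours. Quoting the results of Yuan (2011) would shorten the original argument, but it would move the work into that paper and would still leave the quadratic terms to be handled. Our proof relies on no external result, and quadratic functions play no special role in it.

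TABLE 1
Components of the two proofs of Theorem 2.2.

| Component | Fawzi et al. (2016) | This paper |
|---|---|---|
| Khatri–Rao theorem (their Lemma A.3) | quoted | not used |
| Quadratic case (their Proposition A.2) | used | not used |
| Induction on $r$, with two cases | used | not used |
| Basis completion and change of variables | used | not used |
| Cauchy's equation | used | used |
| Uniqueness of a single term | subspace argument | one substitution |

**Origin of the ideas.** Passing from $f(t+u)=h_1(t)+h_2(u)$ to Cauchy's equation is the classical treatment of Pexider's equation (see Aczél, 1966). Fawzi et al. (2016) use it, after a change of basis, for the base case $r=1$ of their induction. Our contribution is to notice that in the original coordinates **(C3)** makes it available for every $r$. Our second step is an explicit version of the idea behind their Proposition A.1, which is to move in a direction that leaves one index constant. The broader principle that overlapping separable groups of variables force an additive structure is familiar from utility theory (Gorman, 1968).

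**Role of the assumptions.** The proof does not use **(C1)**, and it uses **(C2)** only through the fact that the weights sum to one. The results therefore also hold for signed weights with unit sum. Continuity is used only to solve Cauchy's equation.

## 4 CONCLUSION

We gave a short, self-contained proof that SDRAM is identifiable, under the hypotheses of the original theorem. Disjoint supports reduce the question to Cauchy's equation in two input variables, whatever the number of terms. The proof also shows that the nonlinear terms of the model are always identifiable, so that regrouping the linear terms is the only possible ambiguity.

## APPENDIX A
## PROOF OF THEOREM 2.2

### A.1 Preliminary result

We need one classical fact, due to Cauchy, and include its proof.

**Lemma A.1.** *A continuous function $f:\mathbb R\to\mathbb R$ with $f(t+u)=f(t)+f(u)$ for all $t,u$ is linear.*

*Proof.* Additivity gives $nf(m/n)=f(m)=mf(1)$ for all integers $m$ and $n\geq1$. Thus $f(t)=tf(1)$ for rational $t$, and by continuity for real $t$. □

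### A.2 Proof of Theorem 2.2

Taking $\mathbf x=\mathbf 0$ in Eq. (2) gives $\mu=\nu$, so that

$$\forall\mathbf x\in\mathbb R^p,\quad \sum_{j=1}^r f_j(\mathbf v_j^T\mathbf x)=\sum_{k=1}^s h_k(\mathbf w_k^T\mathbf x). \tag{3}$$

Let $S_j=\operatorname{supp}(\mathbf v_j)$ and $T_k=\operatorname{supp}(\mathbf w_k)$. These sets are nonempty by **(C2)**. A term of Eq. (3) vanishes whenever $\mathbf x$ is zero on the support of its weight vector.

*First step: the supports agree.* Fix $j$, let $a\in S_j$, and put $\mathbf x=t\,\mathbf e_a/v_{ja}$ in Eq. (3). By **(C3)**, the left side is $f_j(t)$. This is not identically zero, so $a$ lies in some $T_k$. The index $k=k(a)$ is unique by **(C3)**, and we obtain

$$\forall t\in\mathbb R,\quad f_j(t)=h_{k(a)}(c_a t),\qquad\text{where } c_a=w_{k(a)a}/v_{ja}\neq0. \tag{4}$$

Suppose that $k(a)\neq k(b)$ for some $a,b\in S_j$. Putting $\mathbf x=t\,\mathbf e_a/v_{ja}+u\,\mathbf e_b/v_{jb}$ in Eq. (3) and using Eq. (4) gives

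$$\forall t,u\in\mathbb R,\quad f_j(t+u)=h_{k(a)}(c_at)+h_{k(b)}(c_bu)=f_j(t)+f_j(u). \tag{5}$$

Then $f_j$ is linear by Lemma A.1. By Eq. (4), both $h_{k(a)}$ and $h_{k(b)}$ are linear, contrary to the hypothesis. Hence $S_j\subseteq T_k$ for some $k$.

By symmetry, $T_k\subseteq S_{j'}$ for some $j'$, and **(C3)** forces $j'=j$. So every $S_j$ equals some $T_k$, and by symmetry every $T_k$ equals some $S_j$. Thus $r=s$ and $S_j=T_{\pi(j)}$ for a permutation $\pi$.

*Second step: terms with the same support agree.* Let $S_j=T_k$. For $\mathbf x$ supported in this set, Eq. (3) reads $f_j(\mathbf v_j^T\mathbf x)=h_k(\mathbf w_k^T\mathbf x)$. Neither side depends on the other coordinates, so this identity holds on all of $\mathbb R^p$. For any $a\in[p]$, put $\mathbf x=t\mathbf 1+u(\mathbf e_a-v_{ja}\mathbf 1)$. Since the weights sum to one,

$$\forall t,u\in\mathbb R,\quad f_j(t)=h_k\big(t+u(w_{ka}-v_{ja})\big). \tag{6}$$

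Taking $u=0$ gives $f_j=h_k$. Taking $t=0$ gives $w_{ka}=v_{ja}$, as $h_k$ would otherwise be identically zero. Hence $\mathbf v_j=\mathbf w_k$. □

### A.3 Tightness of the conditions in Theorem 2.2

Take $p=2$ with the single group $\{1,2\}$. The identity

$$2\left(\tfrac12x_1+\tfrac12x_2\right)=x_1+x_2 \tag{7}$$

equates a representation with one linear term and a representation with two. The condition on linear functions therefore cannot be dropped, even on one side only. If the zero function were allowed as a transfer function, then $x_1^2=x_1^2+0\cdot x_2$ would give $r=1$ and $s=2$, with at most one linear function on each side.

## APPENDIX B
## PROOF OF PROPOSITION 2.3

The three conditions clearly imply Eq. (2). Conversely, assume Eq. (2). Then $\mu=\nu$, and Eqs. (3) and (4) hold, since they were derived without the condition on linear functions.

Let $f_j$ be nonlinear. By Lemma A.1, Eq. (5) is impossible, so $k(a)$ takes a single value $k$ on $S_j$. Thus $S_j\subseteq T_k$, and $h_k$ is nonlinear by Eq. (4). The same reasoning applied to $h_k$ gives $T_k\subseteq S_{j'}$ for some $j'$, whence $S_j=T_k$ by **(C3)**. The second step of Appendix A.2 then yields $(f_j,\mathbf v_j)=(h_k,\mathbf w_k)$.

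By symmetry, the two representations have the same nonlinear terms. Cancelling these in Eq. (3) shows that the sums of the linear terms are equal. □
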